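# Kolmogorov Inconsistency of the Canonical Prior of Feature-Learning Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A kernel-regime network comes with a prior over functions, the NTK Gaussian Process. Whittle et al. (2026) propose the *Riemannian Gibbs Process* as its counterpart under feature learning. They define one distribution for each training set, and leave open whether these are the marginals of a single stochastic process. We settle this question for analytic models.

For every network with a linear readout over a movable feature space, consistency fails as badly as it can. At almost every initialisation, the prior on two inputs and the marginal of the prior on three have total variation distance tending to 1 as the prior scale shrinks. For two-layer tanh networks we also prove a lower bound at fixed prior scale that is independent of width.

We then classify the exceptions. Among locally identifiable models, the prior is consistent exactly for affine models. With Riemannian volume as reference measure, it is consistent exactly for generalised linear models. Its energy is compatible with marginalisation exactly for single neurons, so no change of reference measure extends the construction further.

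## 1 Introduction

A prior over functions must assign the same law to $f(x)$ whichever other inputs are considered alongside $x$. This is Kolmogorov consistency, and it is what lets a Bayesian add a data point without changing the model. The Gaussian Process of the Neural Tangent Kernel (NTK) [4] has this property, because deleting an input deletes a row and a column of the covariance matrix.

Whittle et al. [14] seek such a prior for networks that learn features. To a training set they attach a *flow manifold*, the parameters from which gradient flow reaches the same interpolator as it does from initialisation. The energy of a prediction vector is the squared distance to its representative on this manifold. This energy yields their regulariser, geodesic ridge, and its Gibbs distribution is their prior. They prove consistency over test inputs at a fixed training set. They recover the NTK Gaussian Process when the Jacobian is constant. Consistency across training subsets is one of their open problems.

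We determine how far beyond constant Jacobians consistency extends. The first obstruction appears when the gradients at two inputs have a Lie bracket outside their span. The flow manifold is then tilted at initialisation, and the prior collapses onto the training trajectory. A third data point changes the direction of that trajectory, so the two priors live on different curves. When there is no such bracket, finer obstructions force the level sets of each output to be spheres, then hyperplanes, and finally force the output to be affine.

**Contributions.**

- **The largest possible inconsistency.** One Lie bracket drives the total variation distance between two supposedly equal marginals to 1 (Theorem 3.1). This bracket is present in every network whose last-layer feature space can move (Corollary 3.2).
- **A width-independent lower bound.** For two-layer tanh networks, the distance stays bounded away from zero at fixed temperature as the width grows. This holds in both the feature-learning and NTK scalings (Theorem 3.3).
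- **A complete list of exceptions.** We give necessary and sufficient conditions for consistency of the prior, of its Riemannian-volume variant, and of the energy (Theorem 4.2, Corollary 4.3). Training sets of size three already decide each question.

## 2 Problem Setting

Let $f(x;\theta)$ be a scalar model with $\theta\in\mathbb R^m$. Write
$$V_x=\nabla_\theta f(x;\theta),\qquad H_x=\nabla^2_\theta f(x;\theta),\qquad k(x,y)=\langle V_x,V_y\rangle,\qquad S=\operatorname{span}\{V_x:x\in\mathcal X\}.$$
All four depend on $\theta$. We write $H_x(v,w)=v^\top H_xw$.

**Assumption 2.1.** The input space $\mathcal X\subseteq\mathbb R^d$ is open and connected, $f$ is real analytic on $\mathcal X\times\mathbb R^m$, and $\dim S\ge3$ for some $\theta$.

Analyticity holds for networks built from tanh, GELU, SiLU and softmax.

For a finite set $X$ of inputs, let $g(\theta)$ be the output vector, $J$ its Jacobian, $K=JJ^\top$, and $S_X=\operatorname{span}\{V_x:x\in X\}$. Call $(\theta_0,X)$ *regular* if $K(\theta_0)$ is invertible. This is the local form of the conditioning assumption in [14]. Put $c_0=g(\theta_0)$.

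For labels $Y$ near $c_0$, the gradient flow $\dot\theta=-2J^\top(g-Y)$ from $\theta_0$ converges to an interpolator $\theta^\star$. The flow manifold $\mathcal M$ is locally the stable manifold of $\theta^\star$. For each $c$ in a small closed ball $C_X$ about $c_0$, it contains one nearby point $\Sigma(c)$ with output $c$ (Appendix B). In particular, $\Sigma(c_0)=\theta_0$.

Two energies appear in [14], and we treat both.

- The **horizontal energy** is their Definition 4.1. It is the infimal squared length of paths from $\theta_0$ to $\Sigma(c)$ that are *horizontal*, meaning $\dot\theta\in S_X(\theta)$.
- The **manifold energy** is used in their introduction and appendix. It is the squared Riemannian distance from $\theta_0$ to $\Sigma(c)$ in $\mathcal M$.

We write $E_X(c)$ for either. Both satisfy
$$\|\Sigma(c)-\theta_0\|^2\le E_X(c)\le C\big(\|c-c_0\|+\|Y-c_0\|\big)^2. \tag{1}$$
For the upper bound, join the trajectories from $\theta_0$ and $\Sigma(c)$ at $\theta^\star$. Each has length at most its initial residual norm divided by $\inf\sigma_{\min}(J)$.

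For a single input, $\mathcal M$ is the gradient line of $f(x;\cdot)$, so
$$E_{\{x\}}(c)=\big(1+O(|c-c_0|)\big)\,(c-c_0)^2/k(x,x). \tag{2}$$

The Riemannian Gibbs Process is the family
$$P_X^\beta(dc)\propto e^{-\beta E_X(c)}\mu_X(dc)\quad\text{on }C_X.$$
The reference measure $\mu_X$ is **Lebesgue** measure in Definition 4.2 of [14]. It is the Riemannian **volume** of $\mathcal M$ in their result on test inputs. Again we treat both.

For $X'\subset X$, with the labels restricted accordingly, define the *defect*
$$\Delta_\beta(X',X)=\sup_A\big|P^\beta_X(c|_{X'}\in A)-P^\beta_{X'}(A)\big|\in[0,1].$$
Every stochastic process misses one of these two priors by at least $\Delta_\beta/2$ in total variation.

**Definition 2.1.** Let $(\theta_0,X)$ be regular. Each condition below is required for all labels sufficiently near $c_0$ and all nonempty $X''\subset X'\subseteq X$.

- The prior is *consistent* at $(\theta_0,X)$ if $\Delta_\beta(X'',X')=O(e^{-\delta\beta})$ as $\beta\to\infty$, for some $\delta>0$.
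- The energy is *consistent* at $(\theta_0,X)$ if $E_{X''}(c'')=\inf\{E_{X'}(c'):c'|_{X''}=c''\}$ for all $c''$ near $c_0|_{X''}$.

**Remark 2.1.** The exponential error makes the arbitrary radius of $C_X$ irrelevant. Suppose the priors are proper and exactly Kolmogorov consistent on any fixed larger domains, for some interval of $\beta$. Their probabilities are analytic in $\beta$, so they are exactly consistent for all larger $\beta$. By (1), restricting them to $C_X$ changes them by $O(e^{-\delta\beta})$. Our negative results therefore rule out exact consistency on every choice of domains.

**Remark 2.2.** By the contraction principle [2], consistency of the energy is necessary for it to be the large-deviation rate of any family of stochastic processes. This condition does not involve the reference measure.

## 3 Feature Learning Makes the Canonical Prior Inconsistent

### 3.1 Twisted pairs

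Call a pair $\{x,y\}$ *twisted* at $\theta_0$ if the three vectors
$$V_x,\qquad V_y,\qquad [V_x,V_y]=H_yV_x-H_xV_y$$
are linearly independent there. Training on $x$ and then $y$, or in the opposite order, then leads to different parameters even at equal predictions.

**Theorem 3.1.** Let $\{x,y\}$ be twisted at $\theta_0$. The following hold for either reference measure.

(a) Neither energy is consistent at $(\theta_0,\{x,y\})$.

(b) For the manifold energy and every $Y\ne c_0$ sufficiently near $c_0$, one of the two singletons $X'$ has $\liminf_{\beta\to\infty}\Delta_\beta(X',\{x,y\})>0$.

(c) Let $\{x,y,z\}$ be regular at $\theta_0$, with $k(x,z)\neq0$. Suppose the Lie algebras generated by $V_x,V_y$ and by $V_x,V_y,V_z$ have constant rank near $\theta_0$. For the horizontal energy and almost every $Y$ sufficiently near $c_0$,
$$\Delta_\beta(\{x,y\},\{x,y,z\})\ \ge\ 1-O\big(\beta^{-1/2}\log^{3/2}\beta\big).$$

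All proofs are in Appendix C. The hypotheses of the theorem follow from a minimal notion of feature learning.

**Corollary 3.2.** Let $f(x;\theta)=\langle a,\phi(x;w)\rangle$ with $\theta=(a,w)$ and $h\ge2$ features. Suppose that, at some $w$, the functions $\phi_1,\dots,\phi_h$ of $x$ are linearly independent and some $\partial\phi_j/\partial w_l$ lies outside their span. Then all hypotheses of Theorem 3.1 hold for almost every $(\theta_0,x,y,z)$.

The architecture computing $\phi$ is arbitrary and may have continuous symmetries. An output bias counts as a constant feature.

### 3.2 The failure at large width

Theorem 3.1 fixes the network and lets $\beta$ grow. One might hope that taking the width to infinity at fixed $\beta$ restores consistency. The next result excludes this. Consider
$$f(x;\theta)=\frac1h\sum_{j=1}^h a_j\tanh\langle w_j,x\rangle,\qquad \theta=h^{-1/2}(a_j,w_j)_{j\le h},\qquad x\in\mathbb R^d,\ d\ge2. \tag{3}$$
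Initialise the neurons $(a_j,w_j)$ independently and uniformly on $[-1,1]^{d+1}$. This is the mean-field, or $\mu$P, scaling [15].

**Theorem 3.3.** Use the horizontal energy and Lebesgue reference measure. For almost every $(x,y)$ there are constants $\rho,\delta,\beta_0>0$ such that, almost surely, the following holds for all sufficiently large $h$. For every $\beta\ge\beta_0$ and every $Y$ with $\|Y-c_0\|\le\beta^{-1/2}$, the priors are defined on balls of radius $\rho$ and
$$\Delta_\beta(\{x\},\{x,y\})\ge\delta.$$

The NTK scaling multiplies both outputs and lengths by $\sqrt h$. Its prior at $\beta$ is therefore a rescaling of the prior of (3) at $h\beta$. So the same bound holds in the NTK scaling for *every* fixed $\beta>0$, once $h$ is large. The reduction to a Gaussian Process in [14] is valid for exactly constant Jacobians, but it does not extend to these asymptotically linear networks.

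## 4 Models with a Consistent Canonical Prior

Removing the bracket is not enough. Adding an input can also shift the prior mean at the inputs already present.

Let $(V^y)_{y\in X}$ be the basis of $S_X$ dual to $(V_y)_{y\in X}$. Put $\chi=1$ for the Lebesgue reference measure and $\chi=0$ for volume. At $\theta_0$, define
$$m_X(x)=\operatorname{tr}(H_x|_{S_X})+2\chi\sum_{y\in X}H_y(V^y,V_x).$$

**Proposition 4.1.** Let $(\theta_0,X)$ be regular and $x\in X$. For the manifold energy with $Y=c_0$,
$$\Delta_\beta(\{x\},X)\ \ge\ \frac{|m_X(x)-m_{\{x\}}(x)|}{10\sqrt{\beta\,k(x,x)}}-O(\beta^{-1}).$$

We now describe all the consistent models. Let $\hat H_x$ be the symmetric operator on $S$ obtained by restricting the form $H_x$. Call the model *umbilic* if no pair is twisted at any $\theta$ and, wherever $\dim S\ge3$ and $V_x\ne0$,
$$\hat H_x=q_xI+p_xV_xV_x^\top \tag{4}$$
for scalars $p_x(\theta),q_x(\theta)$.

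**Theorem 4.2 (Classification).** Fix either energy. In each row of the table, the following are equivalent:

1. the property holds on a set of $(\theta_0,x,y,z)\in\mathbb R^m\times\mathcal X^3$ that is not Lebesgue-null;
2. the property holds at every regular $(\theta_0,X)$, of every size;
3. the model satisfies the stated condition.

| | Property | Condition |
|---|---|---|
| (a) | the energy is consistent | umbilic |
| (b) | the volume prior is consistent | umbilic with $q\equiv0$ |
| (c) | the Lebesgue prior is consistent | umbilic with $p\equiv q\equiv0$ |

Up to exponentially small truncation error, the prior in case (b) is a pointwise transformation of a Gaussian Process. In case (c) it is the NTK Gaussian Process, and the NTK is constant along every training trajectory.

Thus the prior defined in [14] is consistent only when it is the Gaussian Process it was meant to generalise.

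The conditions become explicit when the model is *locally identifiable*, meaning $S=\mathbb R^m$ for some $\theta$.

**Corollary 4.3.** For a locally identifiable model, conditions (a), (b) and (c) are respectively equivalent to the following forms, for some functions $F_x$, scalars $a_x,b_x$ and vectors $v_x$.

(a) A single ridge or radial neuron: $f(x;\theta)=F_x\big(a_x\|\theta\|^2+\langle v_x,\theta\rangle\big)$.

(b) A generalised linear model: $f(x;\theta)=F_x(\langle v_x,\theta\rangle)$.

(c) An affine model: $f(x;\theta)=b_x+\langle v_x,\theta\rangle$.

The three classes are distinct. On $\mathbb R^3$, the model $\tanh\langle x,\theta\rangle$ has a consistent, non-Gaussian volume prior and an inconsistent Lebesgue prior. The model $\exp(-\|\theta-x\|^2)$ has a consistent energy, but both of its priors are inconsistent.

## 5 Conclusion and Limitations

We answered the consistency question of [14] and found every exception in the analytic setting. For locally identifiable models, changing the reference measure extends consistency from affine to generalised linear models. No such change reaches beyond one neuron. For networks whose feature space can move, the defect approaches its maximum possible value.

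These results concern the Bayesian interpretation of geodesic ridge, and do not address its usefulness as a penalty on a fixed dataset. The classification uses analyticity and allows a null set of exceptional initialisations. The lower bounds use labels near the initial predictions, where the representative map is guaranteed to exist. The constants in Theorem 3.1 depend on the network and the data. Uniformity in width is proved only for (3), with a constant $\delta$ that we have not optimised.

## A Extended Related Work

**The canonical prior.** The flow manifold, the energies, the prior and the consistency question all come from [14]. So does the decomposition $K^{-1}+N^\top N$ of the manifold metric, with the observation that $N$ annihilates the training direction. Lemma B.1 computes the leading term of $N$. We know of no earlier published result on consistency across training subsets for a non-constant Jacobian.

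**Brackets and implicit bias.** Li et al. [5] relate commuting gradient fields to mirror descent. Marcotte et al. [6] use the Lie algebra of these fields to count conservation laws. Vardi and Shamir [13] show that no informative regulariser describes the interpolators selected by a ReLU neuron. Those results concern training dynamics and their limits. The energy of [14] is rebuilt for each dataset and selects the correct limit by construction, so they do not decide its consistency. The tensor $H_x(V_y,V_z)$ is the differential of the NTK [10], and the rescaling after Theorem 3.3 is that of lazy training [1].

**Projective families and geometry.** The closest statistical analogue of our classification is the characterisation of projective exponential families in [11]. Gibbs laws of squared distance are related to Riemannian normal distributions [8]. The processes in Theorem 4.2(b) are warped Gaussian Processes [12]. We use three classical geometric ideas: the area law for horizontal loops [7], the link between totally geodesic foliations and Riemannian submersions [9], and the classification of umbilic hypersurfaces. The forms we need are proved below.

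## B Preliminary Lemmas

In the proofs we translate outputs so that $c_0=0$. We use three standard facts.

**(F1) Analytic identities.** An analytic function on a connected open set that vanishes on a non-null set vanishes identically. In particular, almost every triple of inputs is regular at almost every $\theta_0$, with all kernel entries nonzero.

**(F2) Stable fibres** [3]. Suppose a smooth flow has a manifold of equilibria whose transverse eigenvalues have negative real part. Near any of its points, the stable manifolds of the equilibria form a fibration of any prescribed finite smoothness.

Apply this to gradient flow with $Y$ adjoined as a constant variable. The equilibria are $(\vartheta,g(\vartheta))$, and the transverse eigenvalues are those of $-2K$. We obtain a $C^3$ map $\Sigma(\vartheta,c)$ near $(\theta_0,0)$ that parametrises the stable manifold of $\vartheta$, with
$$g(\Sigma(\vartheta,c))=c,\qquad\Sigma(\vartheta,g(\vartheta))=\vartheta,\qquad\partial_c\Sigma(\vartheta,g(\vartheta))=W(\vartheta),\qquad W:=J^\top K^{-1}.$$
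The representative of Section 2 is $\Sigma(c)=\Sigma(\theta^\star,c)$. The columns $W_i$ of $W$ are horizontal vector fields, and a horizontal path satisfies $d\theta=\sum_iW_i\,dc_i$.

**(F3) Chow–Rashevskii and ball–box theorems** [7, Ch. 2]. Suppose smooth vector fields and their brackets of length at most $s$ span the tangent spaces of a manifold. Then horizontal distance is continuous, and is locally at most a constant times Riemannian distance to the power $1/s$.

**Lemma B.1 (The flow manifold is tilted).** Let $\{x,y\}$ be twisted at $\theta_0$. For every $Y\ne0$ sufficiently small,
$$\partial_c\Sigma(0)=J^\top K^{-1}+N,\qquad JN=0,\qquad\ker N=\mathbb R\,KY,$$
where $J$ and $K$ are evaluated at $\theta_0$.

*Proof.* The fields $W_1,W_2$ span the same planes as $V_x,V_y$. Hence $b:=[W_1,W_2](\theta_0)\neq0$. Define
$$N(\vartheta,c)=\partial_c\Sigma(\vartheta,c)-W(\Sigma(\vartheta,c)),\qquad r=c-g(\vartheta).$$
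By (F2), $JN=0$, and $N=0$ when $r=0$. The flow velocity $-2WKr$ is tangent to the stable manifold and has output velocity $-2Kr$. Therefore
$$N(\vartheta,c)\,K(\Sigma(\vartheta,c))\,r=0. \tag{5}$$

Let $B(r,w)$ be the derivative of $N(\theta_0,c)w$ at $c=0$ in direction $r$. Symmetry of the second derivatives of $\Sigma$ gives
$$B(\mathbf e_1,\mathbf e_2)-B(\mathbf e_2,\mathbf e_1)=-b.$$
The quadratic term of (5) gives $B(r,Kr)=0$. So $B(K^{-1}\cdot,\cdot)$ is alternating, and $B(r,w)$ is $\det(Kr,w)$ times a fixed vector. Since $\det(K\mathbf e_1,\mathbf e_2)-\det(K\mathbf e_2,\mathbf e_1)=\operatorname{tr}K$,
$$B(r,w)=-\frac{\det(Kr,w)}{\operatorname{tr}K}\,b.$$

Now take $\vartheta=\theta^\star$ and $c=0$, so that $r=-Y$. As $Y\to0$ we have $\theta^\star\to\theta_0$, and hence $N=B(-Y,\cdot)+o(\|Y\|)\ne0$. By (5), its kernel is exactly $\mathbb R\,KY$. ∎

**Lemma B.2 (Untwisted models).** Suppose no pair is twisted at any $\theta$, and let $(\theta_0,X)$ be regular. Near $\theta_0$, the flow manifold is a submanifold $\Lambda_X$ with tangent spaces $S_X$, the same for all labels near $c_0$. Both energies equal squared distance from $\theta_0$ in $\Lambda_X$. Moreover, $\Lambda_{X'}\subset\Lambda_X$ locally when $X'\subset X$.

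*Proof.* The distribution $S_X$ is involutive near $\theta_0$. Let $\Lambda_X$ be its local Frobenius leaf through $\theta_0$. The map $g$ is a chart on this leaf, and gradient flow preserves it. All nearby points of the leaf therefore flow to its unique point with output $Y$. This identifies the leaf with the flow manifold. Short paths from $\theta_0$ are horizontal exactly when they lie in the leaf, which gives the remaining claims. ∎

**Lemma B.3 (Area costs length).** Let $\gamma$ be a planar path from $0$ to $u$ of length $\lambda$, and put $\alpha=\int\det(\gamma,d\gamma)$. Then
$$\lambda^2\ge\tfrac12\Big(\|u\|^2+\sqrt{\|u\|^4+4\alpha^2}\Big).$$

*Proof.* Rotate so that $u$ lies on the first axis. The path lies in the ellipse with foci $0,u$ and major axis $\lambda$, so $2|\gamma_2|\le\sqrt{\lambda^2-\|u\|^2}$. Integration by parts gives $\alpha=-2\int\gamma_2\,d\gamma_1$. Hence $\alpha^2\le\lambda^2(\lambda^2-\|u\|^2)$. Solve for $\lambda^2$. ∎

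## C Proofs

### C.1 Proof of Theorem 3.1 (twisted pairs)

**(a)** Fix a small $Y\ne0$ and put $G=K^{-1}+N^\top N$, with $N$ from Lemma B.1. The matrix $K-G^{-1}$ is positive semidefinite and nonzero. After possibly exchanging $x$ and $y$, we have $(G^{-1})_{xx}<k(x,x)$. By (1), as $c\to0$,
$$E_{\{x,y\}}(c)\ge(1+o(1))\,c^\top Gc\ge(1+o(1))\,c_x^2/(G^{-1})_{xx}.$$
Outside any neighbourhood of $0$, the energy has a positive lower bound. Comparison with (2) gives $\inf_{c_y}E_{\{x,y\}}(c_x,c_y)>E_{\{x\}}(c_x)$ for all small $c_x\ne0$.

**(b)** The manifold energy equals $(1+o(1))c^\top Gc$. By (1) it is at least a constant times $\|c\|^2$ on $C_X$. The reference density is continuous and positive. By dominated convergence, $\sqrt{2\beta}\,c_x$ tends in law to $\mathcal N(0,(G^{-1})_{xx})$ under the two-point prior. Under the one-point prior it tends to $\mathcal N(0,k(x,x))$. These limits differ.

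**(c)** Write $X'=\{x,y\}$ and $X=\{x,y,z\}$. Use primes for objects belonging to $X'$. Put
$$\kappa=(k(x,z),k(y,z))^\top\ne0,\qquad\tau(c)=\det(c',K'Y').$$
Almost every $Y$ satisfies $Y_z\det(\kappa,K'Y')\ne0$. Fix a sufficiently small such $Y$. We find a thin strip around $\{\tau=0\}$ that carries almost all of one prior and almost none of the other.

*Step 1: both priors concentrate at low energy.* For either training set, the generated Lie algebra has constant rank near $\theta_0$. Its Frobenius leaf through $\theta_0$ contains every short horizontal path from $\theta_0$. It therefore contains $\Sigma(c)$, which is reached through $\theta^\star$.

Applying (F3) in this leaf gives $E(c)\le C\|c\|^{2/s}$ for some $s$. The normalising constants are thus at least a fixed negative power of $\beta$. Put
$$\varepsilon^2=A\beta^{-1}\log\beta.$$
For a sufficiently large constant $A$, both priors give $\{E>\varepsilon^2\}$ probability $O(1/\beta)$.

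*Step 2: the two-point prior lies in a strip.* Let $\Pi$ be the orthogonal projection onto $S_{X'}(\theta_0)^\perp$. Along an $X'$-horizontal path of length $\ell$ from $\theta_0$, the velocity makes an angle $O(\ell)$ with $S_{X'}(\theta_0)$. If the path ends at $\Sigma'(c')$, then
$$\|c'\|=O(\ell),\qquad \Pi(\Sigma'(c')-\theta_0)=O(\ell^2).$$
By Lemma B.1, this projection is also $Nc'+O(\|c'\|^2)$, and $\|Nc'\|$ is a positive multiple of $|\tau(c)|$. Hence $|\tau(c)|\le C_1E_{X'}(c')$. The event
$$\mathcal T=\{|\tau|\le C_1\varepsilon^2\}$$
depends only on $c'$, and $P^\beta_{X'}(\mathcal T)=1-O(1/\beta)$.

*Step 3: the three-point prior avoids the strip.* Let $\Phi_t$ be gradient flow on the three-point flow manifold, in output coordinates. Its velocity at $0$ is $2KY$, whose first two coordinates are $2(K'Y'+Y_z\kappa)$. Thus $\tau$ changes there at rate $2Y_z\det(\kappa,K'Y')\neq0$. Near $0$, this rate has constant sign and is bounded away from zero.

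Let $\mathcal A=\mathcal T\cap\{E_X\le\varepsilon^2\}$ and $T=1/(\beta\varepsilon)\le\varepsilon$. For $0\le t\le T$, the set $\Phi_t\mathcal A$ lies within $O(\varepsilon)$ of $0$. Choose $t_1=C_2\varepsilon^2$ so that $\tau$ changes by more than $2C_1\varepsilon^2$ in time $t_1$. The sets $\Phi_{jt_1}\mathcal A$, for integers $0\le j\le T/t_1$, are then disjoint.

Gradient flow is horizontal and has bounded speed. So $\sqrt{E_X(\Phi_tc)}\le\sqrt{E_X(c)}+Ct$. For $c\in\mathcal A$ and $t\le T$, this gives
$$\beta E_X(\Phi_tc)\le\beta E_X(c)+2C+C^2.$$
The Jacobian of $\Phi_t$ and the reference density are bounded above and below. Each of the disjoint sets therefore has probability at least a constant times $P_X^\beta(\mathcal A)$. Summing,
$$P_X^\beta(\mathcal A)=O(t_1/T)=O(\beta\varepsilon^3)=O(\beta^{-1/2}\log^{3/2}\beta).$$
By Step 1 the same bound holds for $P_X^\beta(\mathcal T)$. Together with Step 2, this proves (c). ∎

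### C.2 Proof of Corollary 3.2 (movable features)

At the point $(a,w)=(0,w)$, write $\phi_x=\phi(x;w)$. Then
$$V_x=(\phi_x,0),\qquad[V_x,V_y]=\big(0,\ (\partial_w\phi_y)^\top\phi_x-(\partial_w\phi_x)^\top\phi_y\big).$$
Suppose no pair is twisted here. Since $h\ge2$, (F1) shows that $\phi_x,\phi_y$ are independent for a dense set of pairs. By continuity,
$$\langle\phi_y,\partial_{w_l}\phi_x\rangle=\langle\phi_x,\partial_{w_l}\phi_y\rangle\qquad\text{for all }x,y,l.$$
Choose $y_1,\dots,y_h$ whose feature vectors form a basis of $\mathbb R^h$. The resulting equations give $\partial_{w_l}\phi_x=M_l\phi_x$ for a matrix $M_l$ independent of $x$. This contradicts the hypothesis.

So the analytic map $V_x\wedge V_y\wedge[V_x,V_y]$ is not identically zero, and by (F1) it is nonzero almost everywhere. Regularity and $k(x,z)\ne0$ also hold almost everywhere.

Finally, the maximal rank of each Lie algebra over all $(\theta,x,y,z)$ is witnessed by an analytic minor of finitely many brackets. That minor is nonzero on an open set of full measure, where the rank is constant. ∎

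### C.3 Proof of Theorem 3.3 (uniformity in width)

*Step 1: uniform bounds.* The field $V_x$ moves each neuron with velocity
$$v_x(a,w)=\big(\tanh\langle w,x\rangle,\ a\tanh'\langle w,x\rangle\,x\big).$$
Let $x,y$ be linearly independent. The first components of $v_x,v_y$ are independent functions. The first component of $[v_x,v_y]$ vanishes identically. At $a=0$, its second component is
$$\tanh\langle w,x\rangle\tanh'\langle w,y\rangle\,y-\tanh\langle w,y\rangle\tanh'\langle w,x\rangle\,x\not\equiv0.$$
These three fields are therefore independent in $L^2$ of the initial distribution. By the strong law of large numbers, the Gram matrix of $V_x,V_y,[V_x,V_y]$ converges almost surely to a positive definite matrix.

The limiting kernel is analytic in $(x,y)$ and positive when $x=y\ne0$. It is thus nonzero for almost every pair. Fix such a pair and take $h$ large. From now on, constants depend only on $x,y,d$, and $K$ means $K(\theta_0)$.

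Measure neuron displacements in the maximum norm over neurons. On a ball of fixed radius about $\theta_0$ in this norm, $K(\theta)\succeq K/2$, and $K(\theta),V_x,V_y$ are uniformly bounded and Lipschitz. Horizontal paths shorter than a fixed constant stay in this ball.

The vector $b=[W_1,W_2](\theta_0)$ equals the component of $[V_x,V_y]$ orthogonal to $S_{\{x,y\}}$, divided by $\det K$. Its norm is bounded above and below. Put $\psi(\theta)=\langle b,\theta\rangle$. Differentiating an average over neurons along $V_x$ or $V_y$ gives another such average. Hence the derivatives of $\psi$ of orders one to three along $W_1,W_2$ are uniformly bounded on the ball.

*Step 2: representatives.* Let $s=\|c\|+\|Y\|$ be below a small constant. The flow from $\theta_0$ has length $O(\|Y\|)$ and converges to $\theta^\star$. For a continuous path $\theta(\cdot)$ in the ball, solve $\dot r=-2K(\theta(t))r$ with $r(0)=c-Y$, and set
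$$(\mathcal F\theta)(t)=\theta^\star+2\int_t^\infty J(\theta(t'))^\top r(t')\,dt'.$$
We have $\int\|r\|=O(s)$. For two paths, Duhamel's formula gives $\int\|r-\tilde r\|=O(s)\sup_t\|\theta-\tilde\theta\|_{\max}$. So $\mathcal F$ maps paths in the ball to paths in the ball and is a contraction.

At its fixed point, $g(\theta)-r$ is constant and tends to $Y$. The fixed point is therefore the gradient flow trajectory from $\Sigma(c)$ to $\theta^\star$. It has length $O(s)$, so $E(c)=O(s^2)$.

*Step 3: horizontal loops enclose almost no area.* Along a horizontal loop at $\theta_0$ of length $O(s)$,
$$W_j\psi=(W_j\psi)(\theta_0)+\sum_i(W_iW_j\psi)(\theta_0)\,c_i+O(s^2).$$
Integrating $d\psi=\sum_j(W_j\psi)\,dc_j$ around the loop gives $0=\|b\|^2\oint c_1\,dc_2+O(s^3)$. Thus
$$\oint\det(c,dc)=O(s^3). \tag{6}$$

*Step 4: gradient flow sweeps out area.* On the trajectory from $\Sigma(c)$, we have $\dot r=-2Kr+O(s\|r\|)$ and $\int\|r\|^2=O(s^2)$. Define
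$$\omega(r)=\det(r,Kr)/\operatorname{tr}K.$$
Cayley–Hamilton gives $\det(r,K^2r)=\operatorname{tr}K\,\det(r,Kr)$. Hence
$$\tfrac{d}{dt}\omega(r)=-2\det(r,Kr)+O(s\|r\|^2)=\det(r,\dot r)+O(s\|r\|^2).$$
The output along this trajectory is $r+Y$. Its contribution to the integral in (6) is therefore $-\omega(c)+O(s\|Y\|+s^3)$. The trajectory from $\theta_0$ contributes $O(\|Y\|^2)$.

Take any horizontal path from $\theta_0$ to $\Sigma(c)$ of length $\ell=O(s)$, and close it using these two trajectories. By (6), its own integral is $\omega(c)+O(s\|Y\|+s^3)$.

Change output coordinates to $u=K^{-1/2}c$. The output path now has length $(1+O(s))\ell$ and area integral $\omega(u)+O(s\|Y\|+s^3)$. The bound in Lemma B.3 is 1-Lipschitz in $\alpha$, so
$$E(c)\ge\Psi(u)-O(s\|Y\|+s^3),\qquad\Psi(u)=\tfrac12\Big(\|u\|^2+\sqrt{\|u\|^4+4\omega(u)^2}\Big).$$

Let $u_0=K^{1/2}\mathbf e_1/\sqrt{k(x,x)}$. This is a unit vector with $\langle u,u_0\rangle=c_x/\sqrt{k(x,x)}$, and
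$$\omega(u_0)=\frac{k(x,y)\sqrt{\det K}}{k(x,x)\operatorname{tr}K}\ne0.$$
Therefore $\Psi(u)-\langle u,u_0\rangle^2$ is positive on the unit circle. It is uniformly positive for large $h$, because $K$ converges. By homogeneity, there are constants $\eta,R,\rho>0$ such that
$$E(c)\ge\langle u,u_0\rangle^2+\eta\|u\|^2\qquad\text{if }\|u\|\ge R\|Y\|\text{ and }\|c\|\le\rho. \tag{7}$$

*Step 5: the tails differ.* Let $\|Y\|\le\beta^{-1/2}$. By Step 2, $\beta E=O(1)$ on $\|u\|\le\beta^{-1/2}$. So the two-point normalising constant is at least a constant times $\beta^{-1}$. For $t\ge R$, (7) gives
$$P^\beta_{\{x,y\}}\Big(c_x\ge t\sqrt{k(x,x)/\beta}\Big)\le Ce^{-(1+\eta)t^2}.$$
The error in (2) is uniform in $h$ by Step 1. Hence the one-point probability of this event converges, uniformly in $h$ as $\beta\to\infty$, to
$$\pi^{-1/2}\int_t^\infty e^{-v^2}dv\ge\pi^{-1/2}e^{-(t+1)^2}.$$
Fix $t\ge R$ so large that $\delta:=\frac13\pi^{-1/2}e^{-(t+1)^2}\ge Ce^{-(1+\eta)t^2}$. For all sufficiently large $\beta$, the one-point probability is at least $2\delta$ and the two-point probability is at most $\delta$. ∎

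### C.4 Proof of Proposition 4.1 (mean shift)

When $Y=c_0$, the flow manifold is tangent to $S_X$ at $\theta_0$. Write it as a graph $\theta_0+\xi+\pi(\xi)$, with $\xi\in S_X$, $\pi(\xi)\perp S_X$ and $\partial\pi=O(\|\xi\|)$. Then
$$\|\xi\|^2\le E_X\le\|\xi\|^2+O(\|\xi\|^4),\qquad c_y=\langle V_y,\xi\rangle+\tfrac12H_y(\xi,\xi)+O(\|\xi\|^3).$$
The volume density in these coordinates is $1+O(\|\xi\|^2)$. The Jacobian of $\xi\mapsto c$ is proportional to $1+\sum_yH_y(V^y,\xi)+O(\|\xi\|^2)$.

Put $\sigma=(2\beta)^{-1/2}$ and $\xi=\sigma Z$. Let $\hat V_x=V_x/\|V_x\|$ and $Z_1=\langle\hat V_x,Z\rangle$. Up to an $O(\sigma^2)$ error in $L^1$, the density of $Z$ is the standard Gaussian density times $1+\chi\sigma\sum_yH_y(V^y,Z)$.

For a standard Gaussian,
$$\mathbb E\cos Z_1=\mathbb E[Z_1\sin Z_1]=e^{-1/2},\qquad\mathbb E[Z_1^2\cos Z_1]=0.$$
Taylor expansion therefore gives
$$\mathbb E_{P_X^\beta}\sin\frac{c_x}{\sigma\|V_x\|}=\frac{\sigma}{2\sqrt e\,\|V_x\|}\Big(m_X(x)-H_x(\hat V_x,\hat V_x)\Big)+O(\sigma^2).$$
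Subtract the same formula for $\{x\}$. The two expectations differ by at most $2\Delta_\beta(\{x\},X)$, and $4\sqrt{2e}<10$. ∎

### C.5 Proof of Theorem 4.2 (classification)

Statement 2 implies statement 1 by (F1). Steps 1–5 show that 1 implies 3, and Step 6 shows that 3 implies 2.

*Step 1: no pair is twisted.* The additional hypotheses of Theorem 3.1(c) hold almost everywhere, by (F1) and the last paragraph of C.2. So Theorem 3.1 shows that any of the three properties forces $V_x\wedge V_y\wedge[V_x,V_y]=0$ on a non-null set. By (F1), this holds identically. Lemma B.2 now applies, and the two energies coincide.

*Step 2: a consistent prior has a consistent energy.* For nested sets $X'\subset X$, put $\bar E(c')=\min\{E_X(c):c|_{X'}=c'\}$. Since the leaves are nested, $\bar E\le E_{X'}$ near $0$.

Let $\delta$ be the exponent in Definition 2.1, and suppose $\bar E(c')<E_{X'}(c')<\delta$. Choose numbers $\bar E(c')<a_1<a_2<E_{X'}(c')$. The energies are continuous and have minimum zero. So, for a small ball $O$ about $c'$ and all large $\beta$,
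$$P_X^\beta(c|_{X'}\in O)\ge e^{-a_1\beta},\qquad P_{X'}^\beta(O)\le e^{-a_2\beta}.$$
This contradicts $\Delta_\beta=O(e^{-\delta\beta})$. Thus, in all three rows, the energy is consistent on a non-null set.

*Step 3: the leaves are totally geodesic in one another.* Take a point $(\theta_0,x,y,z)$ of this set. Let $\gamma:[0,1]\to\Lambda_{\{x,y\}}$ be a short geodesic from $\theta_0$. By consistency of the energy, no path in $\Lambda_{\{x,y,z\}}$ reaches $\gamma(1)$ with smaller length. So $\gamma$ is also a geodesic of the larger leaf, and $\ddot\gamma(0)\perp S_{\{x,y,z\}}$.

Let $\nu$ be the component of $V_z$ orthogonal to $V_x,V_y$. By polarisation, the second fundamental form of $\Lambda_{\{x,y\}}$ vanishes in direction $\nu$. Evaluating it on the tangent fields $V_x,V_y$ gives
$$H_x(V_x,\nu)=H_x(V_y,\nu)=0.$$
After multiplication by $\det K_{\{x,y\}}$, these are analytic identities, so they hold everywhere. As $z$ varies, $\nu$ spans the orthogonal complement of $S_{\{x,y\}}$ in $S$. Hence, whenever $V_x,V_y$ are independent,
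$$\hat H_xV_x,\ \hat H_xV_y\in\operatorname{span}(V_x,V_y). \tag{8}$$

*Step 4: the model is umbilic.* Fix $\theta$ and $x$ with $\dim S\ge3$ and $V_x\ne0$. Choose $y,z$ completing a regular triple. Applying (8) to both shows that $V_x$ is an eigenvector of $\hat H_x$. So $\hat H_x$ preserves $S\cap V_x^\perp$.

For any $y$, let $\nu_y$ be the component of $V_y$ orthogonal to $V_x$. By (8), it lies in an eigenspace of $\hat H_x$. The map $y\mapsto\nu_y$ is analytic and there are finitely many eigenspaces. By (F1), its whole image lies in one of them. This image spans $S\cap V_x^\perp$, which proves (4).

*Step 5: the coefficients.* Substituting (4) into the definition of $m_X$ gives
$$m_{\{x,y\}}(x)-m_{\{x\}}(x)=q_x+2\chi\,p_y\,k(x,y). \tag{9}$$
If the prior is consistent on a non-null set, Proposition 4.1 makes the left side vanish there. Clearing denominators and applying (F1), it vanishes at every regular pair.

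For $\chi=0$, this says $q\equiv0$. For $\chi=1$, take independent $V_y,V_{y'}$ and subtract the two instances of (9). We obtain
$$\langle V_x,\ p_yV_y-p_{y'}V_{y'}\rangle=0$$
for a dense set of $x$. Hence $p_yV_y=p_{y'}V_{y'}$, and independence gives $p_y=0$. Thus $p\equiv0$, and (9) gives $q\equiv0$.

*Step 6: the converses.* Let the model be umbilic and $(\theta_0,X)$ regular. The identities used below follow from (4) on the dense set where $\dim S\ge3$. By continuity they hold at every regular point.

(a) Let $X'\subset X$, and let $\nu\in S_X$ be orthogonal to $S_{X'}$. For $x,y\in X'$,
$$\partial_\nu k(x,y)=H_x(\nu,V_y)+H_y(\nu,V_x)=0.$$
So, locally on $\Lambda_X$, the matrix $K_{X'}$ depends only on $c'=c|_{X'}$. The metric of $\Lambda_X$ in output coordinates is $K_X^{-1}$, and
$$\dot c^\top K_X^{-1}\dot c\ge\dot c'^\top K_{X'}^{-1}\dot c'.$$
Projecting a short path onto $\Lambda_{X'}$ therefore does not increase its length. Hence $\bar E\ge E_{X'}$ near $0$. Nesting of the leaves gives the reverse inequality.

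(b) If $q\equiv0$, the covariant derivative in $\Lambda_X$ of each unit field $\hat V_x$ vanishes. These fields form a parallel frame, so the leaf is flat. It has isometric coordinates $\xi\in S_X(\theta_0)$ in which the $\hat V_x$ are constant. In these coordinates,
$$E_X=\|\xi\|^2,\qquad f(x;\cdot)=F_x(\langle\hat V_x,\xi\rangle).$$
Here $F_x$ records the output along the unit-speed gradient line through $\theta_0$, so it does not depend on $X$.

Let $Z$ be the centred Gaussian Process with covariance $\langle\hat V_x,\hat V_y\rangle/(2\beta)$. Extend each $F_x$ continuously outside its local domain. The volume prior is the law of $(F_x(Z_x))_{x\in X}$, up to an exponentially small error. It is therefore consistent.

(c) If also $p\equiv0$, then $F_x''=H_x(\hat V_x,\hat V_x)=0$. The outputs are affine in $\xi$, so the two reference measures are proportional. The prior is $\mathcal N(c_0,K/(2\beta))$ up to truncation. Finally, $\partial_{V_z}k(x,y)=H_x(V_z,V_y)+H_y(V_z,V_x)=0$, so training preserves the NTK. ∎

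### C.6 Proof of Corollary 4.3 (explicit forms)

Suppose the model is umbilic, and fix $x$ with $f(x;\cdot)$ non-constant. Work in a ball on which $S=\mathbb R^m$ and $V_x\ne0$. Put $n=V_x/\|V_x\|$ and $\lambda=q_x/\|V_x\|$, and write $v^\perp=v-\langle n,v\rangle n$. Equation (4) gives $\partial_vn=\lambda v^\perp$.

Equality of mixed derivatives of $n$ yields
$$\big(\partial_v\lambda+\lambda^2\langle n,v\rangle\big)w^\perp=\big(\partial_w\lambda+\lambda^2\langle n,w\rangle\big)v^\perp.$$
Since $m\ge3$, for each $v$ we can choose $w$ with $w^\perp\notin\mathbb Rv^\perp$. Thus $\nabla\lambda=-\lambda^2n$.

If $\lambda$ vanishes on the ball, then $n$ is constant. Otherwise, on a smaller ball, $\theta-n/\lambda$ has zero derivative and equals a constant $\bar\theta$. So $V_x$ is parallel on a ball either to a fixed vector or to $\theta-\bar\theta$. By (F1), the same holds on all of $\mathbb R^m$. The output is therefore constant on parallel hyperplanes or on concentric spheres, which is form (a).

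If $q\equiv0$, only hyperplanes occur, giving form (b). If also $p\equiv0$, the Hessian vanishes, giving form (c).

Conversely, in form (a) the gradient is a multiple of $R_x=2a_x\theta+v_x$. Wherever it is nonzero,
$$H_x=2a_xF_x'I+F_x''R_xR_x^\top,\qquad[R_x,R_y]=2a_yR_x-2a_xR_y.$$
The model is therefore umbilic. It has $q\equiv0$ in form (b), and $p\equiv q\equiv0$ in form (c). ∎
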